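\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}

\title{The Competitive Ratio of Incremental--Decremental\\ Maximization for Gross Substitutes is $5/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In incremental--decremental maximization, the elements of an infrastructure are converted one by one from an old technology to a new one, and the combined utility has to stay close to optimal at every stage. For monotone gross substitute utilities, Disser, Klimm, Lutz and Strubberg placed the best deterministic competitive ratio between $5/4$ and $2$. We prove that it is exactly $5/4$. The bound is attained by sorting the elements according to a point of maximum Euclidean norm in the base polytope of the objective. A ratio of $5/4+\eps$ can be achieved in time polynomial in the input size and $1/\eps$. The proof rests on a structure theorem for sums of two gross substitute functions. The same theorem extends the tight $\sqrt2$ bound for robust matroid intersection to all such sums.
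\end{abstract}

\section{Introduction}

Many infrastructures have to remain in service while they are converted to a new technology. Disser, Klimm, Lutz and Strubberg~\cite{DKLS} modelled this task as \emph{incremental--decremental maximization}. The infrastructure is a set $E$ of $n$ elements. Two monotone functions $g,h\colon 2^E\to\R_{\ge0}$ give the utility of a subset under the old and the new technology. When the elements of $S$ have been converted, the total utility is
\[
f(S)=h(S)+g(E\setminus S).
\]

Formally, a solution is an order $\pi=(e_1,\dots,e_n)$ of $E$, with prefixes $S_k=\{e_1,\dots,e_k\}$ and $S_0=\emptyset$. Let $\OPT_k=\max\{f(X):|X|=k\}$. The order is \emph{$\rho$-competitive} if $\rho f(S_k)\ge\OPT_k$ for all $k$. The competitive ratio of a class of utilities is the infimum of all $\rho$ for which every instance has a $\rho$-competitive order. The case $g\equiv0$ is incremental maximization~\cite{BDGH}.

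We study gross substitute utilities. Examples are the value of a best assignment of customers to the stations in $S$, where each station serves one customer, and the weighted rank of $S$ in a matroid. This class isolates the difficulty that is specific to a conversion. For either technology alone, the greedy order is optimal at every stage~\cite{Leme}, and each single value $\OPT_k$ can be computed in polynomial time~\cite{Murota96}. Any loss therefore comes from having to serve both technologies with one order.

Disser et al.~\cite{DKLS} showed that this loss is real: an instance with three elements has no order better than $5/4$. They also showed that their double-greedy algorithm has ratio exactly $2$, and asked to close the gap. We prove that their three-element instance is the worst one.

\subsection{Our Results}

The \emph{bases} of a submodular function $\varphi\colon2^E\to\R$ are the points of the polytope
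\[
B(\varphi)=\bigl\{v\in\R^E: v(X)\le\varphi(X)-\varphi(\emptyset)\text{ for all }X\subseteq E,\text{ with equality for }X=E\bigr\},
\]
where $v(X)=\sum_{e\in X}v_e$. An order \emph{sorts} a vector $v$ if $v_{e_1}\ge\dots\ge v_{e_n}$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $g,h\colon2^E\to\R_{\ge0}$ be monotone and gross substitute. Every order that sorts a base of $f$ of maximum Euclidean norm is $5/4$-competitive. Hence the competitive ratio for gross substitute functions is exactly $5/4$.
\end{theorem}

In other words, one takes an order that maximizes the sum of squared increments $\sum_k(f(S_k)-f(S_{k-1}))^2$ and sorts the elements by these increments. This is a convex maximization problem, and we do not solve it exactly. Our proof does, however, turn every sufficiently bad order into a base of noticeably larger norm. This gives an efficient algorithm.

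\begin{theorem}\label{thm:algo}
Let $g,h$ be monotone gross substitute functions with non-negative rational values, given by value oracles, and let $\eps\in(0,1]$. A $(5/4+\eps)$-competitive order can be computed deterministically in time polynomial in $n$, $1/\eps$ and the encoding length of the values.
\end{theorem}

The objective $f$ is a sum of two gross substitute functions. The optimal sets of different sizes of such a sum need not be nested. The main step towards Theorem~\ref{thm:main} is that nested optima exist once we add a suitable modular function. No monotonicity is needed for this.

\begin{theorem}\label{thm:nested}
Let $f$ be a sum of two gross substitute functions, let $\theta$ be a base of $f$ of maximum Euclidean norm, and let $\ell(X)=f(\emptyset)+\theta(X)$. If $\pi$ sorts $\theta$, then every prefix $S_k$ satisfies $\ell(S_k)=f(S_k)$ and maximizes $3f+\ell$ among all sets of size $k$.
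\end{theorem}

We derive this from a statement about arbitrary separable convex potentials (Theorem~\ref{thm:structure}). A different potential settles incremental maximization for arbitrary sums of two gross substitute functions, when the solution may stop growing.

\begin{theorem}\label{thm:sqrt2}
Let $f$ be a sum of two gross substitute functions with $f(\emptyset)\ge0$. There is an order with $\sqrt2\,\max_{j\le k}f(S_j)\ge\max_{|X|\le k}f(X)$ for all $k$. The factor $\sqrt2$ is best possible.
\end{theorem}

This was known for linear weights on the common independent sets of two matroids~\cite{FKM}, which is a special case (Remark~\ref{rem:matroid}). Table~\ref{tab} gives an overview.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
& lower bound & earlier upper bound & our upper bound\\
\midrule
\multicolumn{4}{l}{\textbf{incremental--decremental, gross substitute}}\\
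\quad existence & $5/4$ \cite{DKLS} & $2$ \cite{DKLS} & $5/4$ (Thm~\ref{thm:main})\\
\quad polynomial time & $5/4$ \cite{DKLS} & $2$ \cite{DKLS} & $5/4+\eps$ (Thm~\ref{thm:algo})\\[3pt]
\multicolumn{4}{l}{\textbf{incremental with stopping, sum of two gross substitute functions}}\\
\quad existence & $\sqrt2$ \cite{HR} & $\sqrt2$ for matroid intersection \cite{FKM} & $\sqrt2$ (Thm~\ref{thm:sqrt2})\\
\bottomrule
\end{tabular}
\caption{Bounds on the deterministic competitive ratio.\label{tab}}
\end{table}

The proof works with prices. For a fixed prefix, we look for two price vectors, one per summand, that bound the gain from moving elements into or out of the prefix. We want the two prices of each element to lie inside an ellipse determined by its increment. If this is impossible, some set of elements can be moved at no loss in both summands (Lemma~\ref{lem:dichotomy}). We then reorder the elements separately for the two summands, so that the two changes reinforce each other in every coordinate (Lemma~\ref{lem:monotone}). The result is another base whose norm is at least as large (Lemma~\ref{lem:move}).

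\subsection{Related Work}

The closest work is that of Disser et al.~\cite{DKLS}, who introduced the model and also gave bounds for submodular functions and for bounded curvature and generic submodularity ratio. We are not aware of a later improvement of their bounds for gross substitutes. Incremental maximization was introduced by Bernstein et al.~\cite{BDGH}. For monotone submodular objectives, the greedy order has ratio $\mathrm e/(\mathrm e-1)$~\cite{NWF}, and Bienkowski et al.~\cite{BBBCDL} recently gave an upper bound of $1.373$ and a lower bound of $1.25$. These results do not apply to our objective, which is not monotone.

The idea of maximizing a sum of squares comes from Hassin and Rubinstein~\cite{HR}. They showed that the $k$ heaviest edges of a maximum matching for the squared weights are within a factor $\sqrt2$ of optimal, for every $k$. Fujita, Kobayashi and Makino~\cite{FKM} extended this to matroid intersection by splitting the squared weights between the two matroids. Kakimura and Makino~\cite{KM} treated general independence systems. Matuschke, Skutella and Soto~\cite{MSS} gave a proof by LP duality and better randomized bounds. In all of this work the weights are fixed, so squaring them leaves a linear problem. Our increments depend on the order, and we construct the prices from an exchange argument instead.

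Gross substitute functions go back to Kelso and Crawford~\cite{KC}. Fujishige and Yang~\cite{FY} showed that they are the M$^\natural$-concave set functions; see the surveys~\cite{Murota16,Leme}. We use Murota's theory of valuated matroid intersection~\cite{Murota96,Murota03}, and the digraph in Lemma~\ref{lem:dichotomy} is its usual exchange graph. The base of \emph{minimum} norm is a classical tool in submodular minimization~\cite{Fujishige}. Local search on an auxiliary potential, as in Section~\ref{sec:algo}, is known as non-oblivious local search; see, e.g.,~\cite{FW}.

\section{A Single Gross Substitute Function}\label{sec:single}

We begin with one function, where the greedy order is optimal. A vector $v\in\R^E$ also denotes the modular function $X\mapsto v(X)$, and $t^+=\max\{t,0\}$. We write $X+e$ and $X-e$ for adding and removing an element. The symbol $*$ stands for no element, so that $X\pm *=X$ and $v_*=0$.

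\begin{definition}[Kelso and Crawford~\cite{KC}]
A function $\varphi\colon2^E\to\R$ is \emph{gross substitute} if for all $p\le p'$ in $\R^E$ and every maximizer $X$ of $\varphi-p$, some maximizer of $\varphi-p'$ contains $\{e\in X:p_e=p'_e\}$.
\end{definition}

We use three known facts, from \cite{FY}, \cite{MS} and \cite{Murota96,Murota03}, respectively.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] A function $\varphi$ is gross substitute if and only if for all $X,Y\subseteq E$ and $e\in X\setminus Y$ there is $e'\in(Y\setminus X)\cup\{*\}$ with
$\varphi(X)+\varphi(Y)\le\varphi(X-e+e')+\varphi(Y+e-e')$.
\item[(b)] If $\varphi$ is gross substitute and $|X|<|Y|$, there is $e\in Y\setminus X$ with
$\varphi(X)+\varphi(Y)\le\varphi(X+e)+\varphi(Y-e)$.
\item[(c)] If $\varphi_1,\varphi_2$ are gross substitute and $X$ maximizes $\varphi_1+\varphi_2$, there is $p\in\R^E$ such that $X$ maximizes both $\varphi_1-p$ and $\varphi_2+p$. A maximizer of $\varphi_1+\varphi_2$ can be found in polynomial time from oracles for $\varphi_1$ and $\varphi_2$.
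\end{enumerate}
\end{lemma}

By (a), gross substitute functions are submodular. The class is closed under adding constants and modular functions, under fixing which elements outside a given set are chosen, and under passing to $X\mapsto\varphi(E\setminus X)$.

The \emph{marginal vector} $\varphi^\pi$ of an order $\pi$ has the entries $\varphi^\pi_{e_j}=\varphi(S_j)-\varphi(S_{j-1})$. For submodular $\varphi$, every marginal vector is a base~\cite{Edmonds}. A \emph{potential} is a convex differentiable function $\Psi\colon\R\to\R$. For a vector $v$ we write $\Psi(v)$ for the sum of the values of $\Psi$ at its entries. The next lemma is the standard majorization inequality.

\begin{lemma}\label{lem:major}
Let $u,v\in\R^n$ with $v_1\ge\dots\ge v_n$ and $\sum_{i\le j}u_i\ge\sum_{i\le j}v_i$ for all $j$, with equality for $j=n$. Then $\Psi(u)\ge\Psi(v)$ for every potential. The inequality is strict if $\Psi$ is strictly convex and $u\ne v$. Moreover, $\|u\|^2\ge\|v\|^2+\|u-v\|^2$.
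\end{lemma}

\begin{proof}
Summation by parts gives $\sum_j\Psi'(v_j)(u_j-v_j)\ge0$. The first two claims follow from the gradient inequality, and the last from the case $\Psi(t)=t^2$.
\end{proof}

In particular, if $\pi$ sorts a base $v$ of $\varphi$, then $\Psi(\varphi^\pi)\ge\Psi(v)$. If $\Psi$ is strictly convex and $v$ maximizes $\Psi$ on $B(\varphi)$, then $\varphi^\pi=v$.

The following form of the optimality of the greedy algorithm lets us prescribe one prefix. Call a set \emph{best} if it maximizes $\varphi$ among the sets of its size.

\begin{lemma}\label{lem:greedy}
Let $O$ maximize a gross substitute function $\varphi$. Greedily removing elements from $O$ and greedily adding elements to $O$ gives an order whose prefixes are all best and include $O$. Its marginal vector $a$, which we call a \emph{greedy base through $O$}, has the following properties.
\begin{enumerate}
\item[(i)] The order sorts $a$, and $a\ge0$ on $O$ and $a\le0$ outside $O$.
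\item[(ii)] For every $\mu\in\R$, the sets $\{e:a_e>\mu\}$ and $\{e:a_e\ge\mu\}$ maximize $\varphi-\mu|\cdot|$.
\item[(iii)] $\Psi(a)\ge\Psi(v)$ for every potential $\Psi$ and every base $v$ of $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:facts}(b) to best sets $X,Y$ with $|Y|=|X|+1$. Then $X+e$ and $Y-e$ are best, so greedy steps in both directions preserve being best. Let $M_j$ be the value of a best set of size $j$. Applying Lemma~\ref{lem:facts}(b) to best sets of sizes $j-1$ and $j+1$ gives $M_{j-1}+M_{j+1}\le2M_j$. This implies (i) and (ii). The $j$ largest entries of a base sum to at most $M_j-M_0$, so (iii) follows from Lemma~\ref{lem:major}.
\end{proof}

\section{Sums of Two Gross Substitute Functions}\label{sec:two}

Let $f=f_1+f_2$ with $f_1,f_2$ gross substitute. For an order $\pi$, we set
\[
\theta=f^\pi,\qquad \ell=f(\emptyset)+\theta,\qquad T_i=f_i-f_i(\emptyset)-f_i^\pi\quad(i=1,2),
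\]
and abbreviate $\theta_j=\theta_{e_j}$. Then $f=\ell+T_1+T_2$. Each \emph{gap function} $T_i$ is gross substitute, non-negative, and zero on all prefixes of $\pi$. Hence $0\in B(T_i)$, and every $\Delta\in B(T_i)$ has $\Delta(S_j)\le0$ for all $j$ and $\Delta(E)=0$. If $\Delta_i\in B(T_i)$ for $i=1,2$, then $\theta+\Delta_1+\Delta_2\in B(f)$.

A vector $w$ \emph{supports} a gap function $T$ if
\[
T(X)\le w(S_{|X|})-w(X)\qquad\text{for all }X\subseteq E,
\]
that is, if every prefix is best for $T+w$. Adding the same constant to all entries of $w$ preserves this property. It implies that $\pi$ sorts $w$ (take $X=S_{j+1}-e_j$), and that $\{e:w_e>\mu\}$ maximizes $T+w-\mu|\cdot|$ for every $\mu$.

\subsection{Covers}\label{sec:covers}

In this subsection we fix $\pi$ and a vector $w$ without zero entries that supports $T_1$ and $T_2$. Let $S$ be the prefix on which $w$ is positive. Write $w_e=\sigma_ez_e$ with $\sigma_e\in\{\pm1\}$ and $z_e>0$. Products of vectors are taken entrywise.

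\begin{definition}
A vector $\zeta\in\R^E$ is a \emph{cover} of $T\in\{T_1,T_2\}$ if $T(S\sd P)\le\zeta(P)$ for all $P\subseteq E$. A set $P$ is \emph{tight} for $\zeta$ if equality holds.
\end{definition}

Equivalently, $\zeta$ is a cover if $S$ maximizes $T+\sigma\zeta$, and $P$ is tight if $S\sd P$ is a maximizer as well. Covers are non-negative because $T\ge0$, and $z$ is a cover of both gap functions.

Call a set \emph{elementary} if it is a singleton or consists of one element of $S$ and one of $E\setminus S$. Apply Lemma~\ref{lem:facts}(a) to $S$ and $S\sd P$. It shows that every $e\in P$ lies in an elementary set $Q\subseteq P$ with
\begin{equation}\label{eq:elementary}
T(S\sd P)\le T(S\sd Q)+T(S\sd(P\setminus Q)).
\end{equation}
So it suffices to check the cover inequalities on elementary sets. Moreover, every element of a tight set $P$ lies in a tight elementary subset of $P$.

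Our first lemma says that either two covers are small in every coordinate, or they share a tight set on which they are large.

\begin{lemma}\label{lem:dichotomy}
For $e\in E$, let $N_e\colon\R_{\ge0}^2\to\R$ be continuous and strictly increasing in each argument, with $N_e(z_e,0)=N_e(0,z_e)=0$. There are covers $\zeta\le z$ of $T_1$ and $\xi\le z$ of $T_2$ for which one of the following holds.
\begin{enumerate}
\item[(A)] $N_e(\zeta_e,\xi_e)<0$ for all $e\in E$.
\item[(B)] Some non-empty set $P$ is tight for both covers, and $N_e(\zeta_e,\xi_e)\ge0$ for all $e\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pairs of covers with $\zeta,\xi\le z$ form a non-empty compact set. Choose a pair that minimizes $\sum_eN_e(\zeta_e,\xi_e)^+$ and, subject to this, the size of
\[
W=\{e:N_e(\zeta_e,\xi_e)\ge0\}.
\]
If $W=\emptyset$, then (A) holds. Suppose that $W\ne\emptyset$. Note that $\zeta_e,\xi_e<z_e$ for $e\notin W$.

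We claim that every $e\in W$ lies in a subset of $W$ that is tight for $\zeta$. Otherwise, decrease $\zeta_e$ by a small $\kappa>0$ and increase $\zeta$ by $\kappa$ on all of $E\setminus W$. Every tight set containing $e$ meets $E\setminus W$, so the result is a cover. It is still at most $z$, and no element enters $W$. The value $N_e(\zeta_e,\xi_e)$ strictly decreases. Thus either the sum decreases, or it stays the same and $e$ leaves $W$. Both contradict our choice. The same claim holds for $\xi$. By \eqref{eq:elementary}, the tight sets in both claims can be taken elementary.

Define a digraph on $W\cup\{*\}$ as follows. Write each elementary set $Q\subseteq W$ as a pair $(b,a)$ with $b\in S\cup\{*\}$ and $a\in(E\setminus S)\cup\{*\}$, using $*$ for a missing element. Add a red arc $b\to a$ if $Q$ is tight for $\zeta$, and a blue arc $a\to b$ if $Q$ is tight for $\xi$. At a vertex of $W$, all incoming arcs have one colour and all outgoing arcs have the other. By the claims, both kinds exist. Walking forwards and backwards from a vertex of $W$, we either repeat a vertex or reach $*$ in both directions. So there is a directed cycle. Let $C\ne\emptyset$ be the set of its vertices in $W$. The red arcs of the cycle partition $C$ into sets tight for $\zeta$, and the blue arcs partition $C$ into sets tight for $\xi$.

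Suppose that no non-empty subset of $C$ is tight for both covers. Then, for some $\kappa>0$,
\[
T_1(S\sd P)+T_2(S\sd P)\le\zeta(P)+\xi(P)-\kappa|P|\qquad\text{for all }P\subseteq C.
\]
Apply Lemma~\ref{lem:facts}(c) to $T_1+\sigma(\zeta-\kappa)$ and $T_2+\sigma\xi$, restricted to the sets that agree with $S$ outside $C$. We obtain $\zeta',\xi'\in\R^C$ with $\zeta'_e+\xi'_e=\zeta_e+\xi_e-\kappa$ such that $T_1(S\sd P)\le\zeta'(P)$ and $T_2(S\sd P)\le\xi'(P)$ for all $P\subseteq C$. Summing over the two partitions gives $\zeta(C)\le\zeta'(C)$ and $\xi(C)\le\xi'(C)$, a contradiction. Hence (B) holds.
\end{proof}

Next we use a tight set to reorder the elements for one summand. The elements of the tight set change sides, and every other element moves away from zero or stays in place.

\begin{lemma}\label{lem:monotone}
Let $\zeta\le z$ be a cover of $T\in\{T_1,T_2\}$ and let $P$ be tight. Let $\alpha$ equal $\sigma\zeta$ on $P$ and $w$ outside $P$. Then $T+\alpha$ has a marginal vector $a$ such that $\Psi(a)\ge\Psi(\alpha)$ for every potential, and
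\[
\sigma_ea_e\le0\quad\text{for }e\in P,\qquad\qquad\sigma_ea_e\ge z_e\quad\text{for }e\notin P.
\]
\end{lemma}

\begin{proof}
For $\kappa>0$, let $\alpha^\kappa$ equal $\sigma\zeta$ on $P$ and $(1+\kappa)w$ outside $P$, and let $\varphi=T+\alpha^\kappa$. The vector $\sigma\alpha^\kappa$ agrees with $\zeta$ on $P$ and is strictly larger elsewhere. Hence $S$ and $S\sd P$ maximize $\varphi$, and every maximizer of $\varphi$ agrees with $S$ outside $P$. Let $a$ be a greedy base of $\varphi$ through $S\sd P$. Since $\alpha^\kappa\in B(\varphi)$, Lemma~\ref{lem:greedy} gives $\Psi(a)\ge\Psi(\alpha^\kappa)$. It also gives the signs on $P$. We show below that $\sigma_ea_e\ge z_e$ for $e\notin P$. The lemma then follows by letting $\kappa\to0$ along a sequence on which the greedy order is constant.

By complementing all sets, reversing all orders and negating $w$, $\alpha^\kappa$ and $a$, it suffices to consider $e\in S\setminus P$. Let $\mu=a_e\ge0$ and suppose that $\mu<w_e$. By Lemma~\ref{lem:greedy}(ii), some maximizer $X$ of $\varphi-\mu|\cdot|$ avoids $e$. Choose one with $|X\setminus S|$ minimum.

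We first show that $X\subseteq S$. Suppose that $b\in X\setminus S$. Lemma~\ref{lem:facts}(a) gives $b'\in(S\setminus X)\cup\{*\}$ with
\[
\varphi(X)+\varphi(S)\le\varphi(X-b+b')+\varphi(S+b-b').
\]
We have $\mu\ge0$ and $|X-b+b'|\le|X|$. Therefore $X-b+b'$ maximizes $\varphi-\mu|\cdot|$ and $S+b-b'$ maximizes $\varphi$. Every maximizer of $\varphi$ contains $e$, so $b'\ne e$. This contradicts the choice of $X$.

Now let $Y=\{e':w_{e'}>\mu\}$. This set contains $e$ and maximizes $T+w-\mu|\cdot|$. Lemma~\ref{lem:facts}(a) gives $e'\in(X\setminus Y)\cup\{*\}$ with
\[
T(Y)+T(X)\le T(Y-e+e')+T(X+e-e').
\]
With $d=\alpha^\kappa-w$, it follows that
\[
(T+w)(Y-e+e')+\varphi(X+e-e')\ge(T+w)(Y)+\varphi(X)+d_e-d_{e'}.
\]
The exchange preserves the total size of the two sets, so the maximality of $Y$ and $X$ gives $d_e\le d_{e'}$. But $d_e=\kappa w_e>0$. If $e'=*$ or $e'\in S\cap P$, then $d_{e'}\le0$. Otherwise $e'\in S\setminus(P\cup Y)$, and $d_{e'}=\kappa w_{e'}\le\kappa\mu<d_e$. This is a contradiction.
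\end{proof}

We combine the two reorderings. For a potential with $\Psi(0)=\Psi'(0)=0$ and for $s,t\ge0$, define
\begin{equation}\label{eq:N}
N^\Psi_e(s,t)=\Psi(\sigma_es)+\Psi(\sigma_et)+\Psi\bigl(-\sigma_e(s+t-z_e)^+\bigr)-\Psi(\sigma_ez_e).
\end{equation}

\begin{lemma}\label{lem:move}
Let $\zeta,\xi\le z$ be covers of $T_1$ and $T_2$. Let $P$ be tight for both, with $\zeta_e+\xi_e\ge z_e$ for all $e\in P$. There are marginal vectors $\Delta_i$ of $T_i$ such that $\Delta=\Delta_1+\Delta_2$ satisfies $|\Delta_e|\ge z_e$ for $e\in P$ and
\[
\Psi(w+\Delta)\ge\Psi(w)+\sum_{e\in P}N_e^\Psi(\zeta_e,\xi_e)
\]
for every potential with $\Psi(0)=\Psi'(0)=0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:monotone} gives vectors $\alpha,a$ for $T_1$ and $\zeta$, and vectors $\beta,b$ for $T_2$ and $\xi$. Let $\Delta_1=a-\alpha$ and $\Delta_2=b-\beta$. Convexity gives
\begin{equation}\label{eq:convex}
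\Psi(u+s+t)+\Psi(u)\ge\Psi(u+s)+\Psi(u+t)\qquad\text{whenever }st\ge0.
\end{equation}

For $e\notin P$, we have $\alpha_e=\beta_e=w_e$, and $a_e-w_e$ and $b_e-w_e$ do not have opposite signs. By \eqref{eq:convex},
\[
\Psi(w_e+\Delta_e)-\Psi(w_e)\ge\Psi(a_e)-\Psi(\alpha_e)+\Psi(b_e)-\Psi(\beta_e).
\]

For $e\in P$, we have $w_e+\Delta_e=a_e+b_e-\sigma_e(\zeta_e+\xi_e-z_e)$. Each of these three terms is zero or has sign $-\sigma_e$. Hence $|\Delta_e|\ge z_e$. Two applications of \eqref{eq:convex} with $u=0$ give
\begin{align*}
\Psi(w_e+\Delta_e)-\Psi(w_e)&\ge\Psi(a_e)+\Psi(b_e)+\Psi\bigl(-\sigma_e(\zeta_e+\xi_e-z_e)\bigr)-\Psi(w_e)\\
&=\Psi(a_e)-\Psi(\alpha_e)+\Psi(b_e)-\Psi(\beta_e)+N_e^\Psi(\zeta_e,\xi_e).
\end{align*}
Sum over all $e$ and use $\Psi(a)\ge\Psi(\alpha)$ and $\Psi(b)\ge\Psi(\beta)$.
\end{proof}

\subsection{Bases of Maximum Potential}

For a potential $\Psi$ and $\lambda\in\R$, let $\Psi_\lambda(t)=\Psi(\lambda+t)-\Psi(\lambda)-\Psi'(\lambda)t$. This is a non-negative potential with $\Psi_\lambda(0)=\Psi_\lambda'(0)=0$. We use the conventions $\theta_0=\infty$ and $\theta_{n+1}=-\infty$.

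\begin{theorem}\label{thm:structure}
Let $f=f_1+f_2$ with $f_1,f_2$ gross substitute, and let $\Psi$ be a potential. There is an order $\pi$ such that $\theta=f^\pi$ maximizes $\Psi$ on $B(f)$ and supports $T_1$ and $T_2$, and such that the following holds.

Let $k\in\{0,\dots,n\}$ and $\lambda\in\R$ with $\theta_{k+1}\le\lambda\le\theta_k$. Put $z_e=|\theta_e-\lambda|$, and let $\sigma_e=1$ for $e\in S_k$ and $\sigma_e=-1$ otherwise. Then there are vectors $0\le\zeta,\xi\le z$ such that, with $L_e=(\zeta_e+\xi_e-z_e)^+$,
\begin{align}
\Psi_\lambda(\sigma_e\zeta_e)+\Psi_\lambda(\sigma_e\xi_e)+\Psi_\lambda(-\sigma_eL_e)&\le\Psi_\lambda(\sigma_ez_e)&&\text{for all }e\in E,\label{eq:local}\\
f(X)-\lambda|X|&\le f(S_k)-\lambda k+L(X\sd S_k)&&\text{for all }X\subseteq E.\label{eq:global}
\end{align}
For $\Psi(t)=t^2$, every order that sorts a base of maximum norm has these properties.
\end{theorem}

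\begin{proof}
We first treat the generic case. Assume that $\Psi$ is strictly convex, that it has a unique maximizer $\theta$ on $B(f)$, that the entries of $\theta$ are distinct, and that none equals $\lambda$. Let $\pi$ sort $\theta$. Then $f^\pi=\theta$ by Lemma~\ref{lem:major}.

A greedy base $a$ of $T_i+\theta$ is a base of $f$, and $\Psi(a)\ge\Psi(\theta)$ by Lemma~\ref{lem:greedy}(iii). Hence $a=\theta$, and the greedy order is $\pi$. So $\theta$ supports $T_i$, and Section~\ref{sec:covers} applies to $w=\theta-\lambda$ and $S=S_k$.

The functions $N_e=N_e^{\Psi_\lambda}$ from \eqref{eq:N} satisfy the assumptions of Lemma~\ref{lem:dichotomy}. Suppose that case (B) occurs. If $s+t<z_e$, then \eqref{eq:convex} gives $N_e(s,t)\le\Psi_\lambda(\sigma_e(s+t))-\Psi_\lambda(\sigma_ez_e)<0$. Hence $\zeta_e+\xi_e\ge z_e$ on $P$. Lemma~\ref{lem:move} yields $\Delta\ne0$ with $\theta+\Delta\in B(f)$. As $\Delta(E)=0$, we get
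\[
\Psi(\theta+\Delta)-\Psi(\theta)=\Psi_\lambda(w+\Delta)-\Psi_\lambda(w)\ge0,
\]
which contradicts uniqueness. So case (A) occurs, and this gives \eqref{eq:local}. For $P=X\sd S_k$, we have
\[
\ell(X)-\lambda|X|=f(S_k)-\lambda k-z(P)\qquad\text{and}\qquad T_1(X)+T_2(X)\le\zeta(P)+\xi(P).
\]
Adding these gives \eqref{eq:global}.

We obtain the general case as a limit. For $\nu\in\mathbb N$, let $\Psi^\nu(t)=\Psi(t)+t^2/\nu$. The function $p\mapsto\max_{v\in B(f)}\Psi^\nu(v+p)$ is convex, so it is differentiable at almost every $p\in\R^E$. Each maximizer $v$ yields the subgradient $((\Psi^\nu)'(v_e+p_e))_{e\in E}$, and $(\Psi^\nu)'$ is injective. So the maximizer is unique for almost every $p$, and it is a marginal vector by Lemma~\ref{lem:major}. Also, for almost every $p$, each marginal vector of $f+p$ has distinct entries. Choose $p^\nu\to0$ with both properties.

Apply the generic case to $(f_1+p^\nu)+f_2$ and $\Psi^\nu$, and pass to a subsequence on which the order $\pi$ is constant. The perturbation does not change the gap functions. In the limit, $\theta=f^\pi$ maximizes $\Psi$ and supports $T_1$ and $T_2$. Given $k$ and $\lambda$, choose $\lambda^\nu\to\lambda$ strictly between the $k$-th and the $(k+1)$-th entry of $\theta+p^\nu$. The corresponding covers are bounded, so they converge along a subsequence. Since $\Psi'$ is continuous, \eqref{eq:local} and \eqref{eq:global} hold in the limit.

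Finally, let $\Psi(t)=t^2$ and let $\pi$ sort a base $\theta$ of maximum norm. Then $f^\pi=\theta$. Let $p_{e_j}=-j$. Every base $v\ne\theta$ satisfies $\langle p,v-\theta\rangle=\sum_{j<n}(v-\theta)(S_j)<0$. Hence $\theta+p/\nu$ is the unique base of maximum norm of $f+p/\nu$. Its entries are distinct and sorted by $\pi$. So the limit argument applies to this order, with $p^\nu=p/\nu$ and $\Psi^\nu=\Psi$.
\end{proof}

For squares, \eqref{eq:local} confines the pair $(\zeta_e,\xi_e)$ to the region below an ellipse. This is where the constant in Theorem~\ref{thm:nested} comes from.

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
We have $f^\pi=\theta$, so $\ell(S_k)=f(S_k)$. Apply Theorem~\ref{thm:structure} with $\Psi(t)=\Psi_\lambda(t)=t^2$ and any $\lambda\in[\theta_{k+1},\theta_k]$. If $L_e>0$, then \eqref{eq:local} gives
\[
z_e^2\ge\zeta_e^2+\xi_e^2+L_e^2\ge\tfrac12(z_e+L_e)^2+L_e^2,
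\]
that is, $(z_e-3L_e)(z_e+L_e)\ge0$. So $L_e\le z_e/3$ for all $e$. For $|X|=k$, we have $z(X\sd S_k)=\theta(S_k)-\theta(X)=f(S_k)-\ell(X)$. Now \eqref{eq:global} reads
\begin{equation}\label{eq:nested}
3f(X)+\ell(X)\le4f(S_k),
\end{equation}
and equality holds for $X=S_k$.
\end{proof}

\section{Tight Competitive Ratios}

\subsection{Incremental--Decremental Maximization}

Let $g,h$ be non-negative, monotone and gross substitute. Put $f_1=h$ and $f_2(X)=g(E\setminus X)$. Inequality~\eqref{eq:nested} is strong when $\ell(X)$ is large. The next lemma uses monotonicity to cover the case where $\ell(X)$ is small. The error term $\delta$ is only needed in Section~\ref{sec:algo}.

\begin{lemma}\label{lem:value}
Let $\pi$ be an order and $\delta\ge0$, and suppose that
\begin{equation}\label{eq:approx}
T_i(Y)\le\theta(S_{|Y|})-\theta(Y)+\delta\qquad\text{for all }Y\subseteq E\text{ and }i=1,2.
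\end{equation}
Then $f(X)\le f(S_k)+\ell(X)+n\delta$ for all $X$ of size $k$.
\end{lemma}

\begin{proof}
Let $x=f_1^\pi$ and $y=-f_2^\pi$. Both are non-negative by monotonicity, and $\theta=x-y$. Put $m_e=\min\{x_e,y_e\}$, so that $\theta_e^+=x_e-m_e$. We have
\[
\ell(X)=h(\emptyset)+g(\emptyset)+x(X)+y(E\setminus X)\ge m(E).
\]

The function $\varphi=T_1+\theta$ equals $h-y$ up to a constant. Let $Y$ be any set of size $j-1$. By Lemma~\ref{lem:facts}(b) and \eqref{eq:approx}, some $e\in S_j\setminus Y$ satisfies
\[
\varphi(Y+e)-\varphi(Y)\ge\varphi(S_j)-\varphi(S_j-e)\ge\theta_j-\delta.
\]
Since $y_e\ge0$ and $h$ is monotone, $h(Y+e)-h(Y)\ge\theta_j^+-\delta=x_{e_j}-m_{e_j}-\delta$. We use this for $j=k+1,\dots,n$ to extend $X$ to $E$. As $x(E\setminus S_k)=h(E)-h(S_k)$, we obtain
\[
h(X)\le h(S_k)+m(E\setminus S_k)+(n-k)\delta.
\]
Swapping $g$ and $h$, reversing the order and complementing all sets preserves \eqref{eq:approx} and swaps $x$ and $y$. So we also have
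\[
g(E\setminus X)\le g(E\setminus S_k)+m(S_k)+k\delta.
\]
The sum of the two bounds is $f(X)\le f(S_k)+m(E)+n\delta$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ sort a base of maximum norm, and let $|X|=k$. By Theorem~\ref{thm:structure}, $\theta$ supports $T_1$ and $T_2$. Lemma~\ref{lem:value} with $\delta=0$ therefore gives
\[
f(X)-\ell(X)\le f(S_k).
\]
Adding \eqref{eq:nested} yields $4f(X)\le5f(S_k)$. The matching lower bound is Proposition~\ref{prop:lower} below.
\end{proof}

We recall the lower bound for completeness.

\begin{proposition}[Disser et al.~\cite{DKLS}]\label{prop:lower}
There are monotone gross substitute functions $g,h$ for which no order is better than $5/4$-competitive.
\end{proposition}

\begin{proof}
On $E=\{1,2,3\}$, take the weighted matroid rank functions
\[
h(X)=2\min\{1,|X\cap\{2,3\}|\}+|X\cap\{1\}|,\qquad g(X)=2\min\{1,|X\cap\{1,2\}|\}+|X\cap\{3\}|.
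\]
Then $f(\{2\})=f(\{1,3\})=5$, and all other sets of size one or two have value $4$. No order has both $\{2\}$ and $\{1,3\}$ as prefixes.
\end{proof}

\subsection{Incremental Maximization with Stopping}

When the solution may stop growing, negative increments are irrelevant. We therefore square only the positive ones.

\begin{proof}[Proof of Theorem~\ref{thm:sqrt2}]
Take the order from Theorem~\ref{thm:structure} for $\Psi(t)=(t^+)^2$. Let $q$ be the number of positive entries of $\theta$, and let $|X|\le k$ with $k\ge1$. If $k\le q$, put $j=k$ and $\lambda=\theta_k$. Otherwise, put $j=q$ and $\lambda=0$. In both cases $\theta_{j+1}\le\lambda\le\theta_j$, $\lambda\ge0$ and $\lambda|X|\le\lambda j$. We apply the theorem to the prefix $S_j$. For $s\ge0$, we have
\[
\Psi_\lambda(s)=s^2\qquad\text{and}\qquad\Psi_\lambda(-s)=2\lambda s-\lambda^2+((\lambda-s)^+)^2.
\]

For $e\in S_j$, inequality \eqref{eq:local} gives $\zeta_e^2+\xi_e^2\le z_e^2$. Hence $L_e\le(\sqrt2-1)(\theta_e-\lambda)$.

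For $e\notin S_j$ with $L_e>0$, it gives
\[
2\lambda L_e+L_e^2+((\lambda-\zeta_e)^+)^2+((\lambda-\xi_e)^+)^2\le\lambda^2+((\lambda-z_e)^+)^2.
\]
Since $\zeta_e\le z_e$, this implies $2\lambda L_e+L_e^2\le\lambda^2$. Hence $L_e\le(\sqrt2-1)\lambda$ for all $e\notin S_j$.

Finally, $\lambda|X\setminus S_j|\le\lambda|S_j\setminus X|$ and $\theta(S_j\setminus X)\le\theta(S_j)\le f(S_j)$. So \eqref{eq:global} yields
\[
f(X)\le f(S_j)+(\sqrt2-1)\,\theta(S_j\setminus X)\le\sqrt2\,f(S_j).
\]

For the lower bound we use the path of Hassin and Rubinstein~\cite{HR}. On $E=\{1,2,3\}$, let $f(X)$ be the weight of $X$ under the weights $(1,\sqrt2,1)$, minus $2$ for each of the pairs $\{1,2\}$ and $\{2,3\}$ contained in $X$. This is a sum of two gross substitute functions, one for each pair. If an order starts with element $2$, no prefix has value above $\sqrt2$, while $f(\{1,3\})=2$. Otherwise $f(S_1)=1$, while $f(\{2\})=\sqrt2$.
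\end{proof}

\begin{remark}\label{rem:matroid}
Consider two matroids with rank functions $\mathrm{rk}_1,\mathrm{rk}_2$, weights $\omega\ge0$, and $M>\max_e\omega_e$. The function $f(X)=\omega(X)-M\sum_{i=1}^2(|X|-\mathrm{rk}_i(X))$ is a sum of two gross substitute functions. The prefix $S_q$ in the proof is a common independent set, because violating independence causes a negative increment. So its $k$ heaviest elements are within a factor $\sqrt2$ of every common independent set of size at most $k$. This is the bound of Fujita et al.~\cite{FKM}.
\end{remark}

\section{A Polynomial-Time Algorithm}\label{sec:algo}

We turn the proof of Theorem~\ref{thm:main} into a local search. Two changes are needed. We replace the ellipse by a polygon, so that the covers can be found by linear programming. We also spread the increments slightly apart, so that every move makes definite progress.

Let $U=h(E)+g(E)$. We may assume that $U>0$, $n\ge2$ and $\eps$ is rational. Set
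\[
\delta=\frac{\eps U}{4n^3},\qquad\eta=\frac{\delta^2}{2nU^2},\qquad
\tilde N_e(s,t)=\max\bigl\{\tfrac34(s+t),\ s+\eta t,\ \eta s+t\bigr\}-z_e.
\]
For every positive vector $z$, the functions $\tilde N_e$ satisfy the assumptions of Lemma~\ref{lem:dichotomy}. The algorithm keeps a base $v$ of $f$, initially any marginal vector, and repeats the following round.

\begin{enumerate}
\item Let $\pi$ sort $v$, and let $\theta,T_1,T_2$ be defined from $\pi$. Let $r_{e_j}=-3\delta j$.
\item For $i=1,2$, compute a greedy base $a$ of $T_i+\theta$. If $\|a\|^2\ge\|v\|^2+\delta^2/n$, set $v\gets a$ and start a new round.
\item For $k=1,\dots,n-1$, let $\lambda$ be the average of the entries of $\theta+r$ at $e_k$ and $e_{k+1}$. Apply Lemma~\ref{lem:dichotomy} with $w=\theta+r-\lambda$ and the functions $\tilde N_e$. In case (B), compute $\Delta$ as in Lemma~\ref{lem:move}, set $v\gets\theta+\Delta$ and start a new round.
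\item Return $\pi$.
\end{enumerate}

\begin{lemma}\label{lem:progress}
Whenever Step 3 is reached, \eqref{eq:approx} holds and Lemmas~\ref{lem:dichotomy} and~\ref{lem:move} are applicable, with $S=S_k$. Every update increases $\|v\|^2$ by at least $\delta^2/n$.
\end{lemma}

\begin{proof}
Let $a$ be a greedy base from Step 2, and let $A_j$ be the sum of its $j$ largest entries. Then
\[
A_j=\max_{|Y|=j}(T_i+\theta)(Y)\ge\theta(S_j)\ge v(S_j).
\]
Suppose that Step 2 makes no update. By Lemma~\ref{lem:major}, the sorted versions of $a$ and $v$ have squared distance less than $\delta^2/n$, and so $\ell_1$-distance less than $\delta$. Hence $A_j\le\theta(S_j)+\delta$, which is \eqref{eq:approx}.

If $|Y|=j$ and $Y\ne S_j$, then $r(S_j)-r(Y)\ge3\delta$. So $\theta+r$ supports $T_1$ and $T_2$. Taking $Y=S_{j+1}-e_j$ in \eqref{eq:approx} gives $\theta_{j+1}\le\theta_j+\delta$. Thus the entries of $\theta+r$ decrease by at least $2\delta$ at each step. In Step 3 we therefore have $S=S_k$ and $z_e\ge\delta$. Since $\|\theta\|_1\le U$, we also have $z_e\le U+3\delta n\le2U$.

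Now suppose that case (B) occurs, and let $e\in P$. From $\tilde N_e(\zeta_e,\xi_e)\ge0$ we get $\zeta_e+\xi_e\ge z_e$, so Lemma~\ref{lem:move} applies. Take $\Psi(t)=t^2$. If $\zeta_e+\xi_e\ge\frac43z_e$, then $N_e^\Psi(\zeta_e,\xi_e)\ge(\frac89+\frac19-1)z_e^2=0$. Otherwise $\max\{\zeta_e,\xi_e\}\ge(1-\eta)z_e$, and $N_e^\Psi(\zeta_e,\xi_e)\ge-2\eta z_e^2$. Therefore
\[
\|w+\Delta\|^2-\|w\|^2\ge-8\eta nU^2=-4\delta^2.
\]
All values $\Delta(S_j)$ are non-positive, $\Delta(E)=0$, and some entry of $\Delta$ has absolute value at least $\delta$. So $\Delta(S_j)\le-\delta$ for some $j<n$, and $\langle r,\Delta\rangle=3\delta\sum_{j<n}\Delta(S_j)\le-3\delta^2$. We conclude that
\[
\|\theta+\Delta\|^2-\|\theta\|^2=\|w+\Delta\|^2-\|w\|^2-2\langle r,\Delta\rangle\ge2\delta^2.
\]
Finally, $\|\theta\|\ge\|v\|$ by Lemma~\ref{lem:major}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Every vector $v$ that occurs is a marginal vector of $f_1$ plus a marginal vector of $f_2$, possibly for different orders. So it has polynomial encoding length, and $\|v\|\le\|v\|_1\le U$. By Lemma~\ref{lem:progress}, there are at most $nU^2/\delta^2=16n^7/\eps^2$ updates.

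Each round takes polynomial time. By \eqref{eq:elementary}, covers are described by $O(n^2)$ linear inequalities. To minimize $\sum_e\tilde N_e^+$, introduce variables $t_e\ge0$, each bounded below by the three affine pieces of $\tilde N_e$, and minimize $\sum_et_e$. In an optimal solution, $e\in W$ if and only if one of these three constraints holds with equality. So a point in the relative interior of the optimal face minimizes $|W|$. We find one by maximizing the slack of each constraint over that face and averaging the solutions.

If $W\ne\emptyset$, we maximize $T_1(S\sd P)+T_2(S\sd P)-\zeta(P)-\xi(P)$ over the sets with $e\in P\subseteq W$, once for each $e\in W$. This is possible by Lemma~\ref{lem:facts}(c). One of the maxima is zero, and it gives the set in case (B). The orders in Lemma~\ref{lem:monotone} are found by the greedy procedure with $\kappa$ treated as an infinitesimal, which amounts to comparing pairs of numbers lexicographically.

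It remains to bound the ratio of the returned order. Let $1\le k<n$, and let $X$ be an optimal set of size $k$. Case (A) occurred for $k$, so $\zeta+\xi\le\frac43z$. Using $r(S_k)-r(X)\le3\delta k(n-k)\le\frac34\delta n^2$, we get
\[
f(X)-\ell(X)\le\tfrac43z(X\sd S_k)\le\tfrac43\bigl(f(S_k)-\ell(X)\bigr)+\delta n^2.
\]
Thus $3f(X)+\ell(X)\le4f(S_k)+3\delta n^2$. Adding the bound of Lemma~\ref{lem:value} gives
\begin{equation}\label{eq:final}
4\,\OPT_k\le5f(S_k)+4\delta n^2=5f(S_k)+\eps U/n.
\end{equation}
By submodularity, a uniformly random set of size $k$ has expected value at least $\frac knh(E)+\frac{n-k}ng(E)\ge U/n$. Hence $\OPT_k\ge U/n$, and
\[
\OPT_k\le\frac5{4-\eps}f(S_k)\le\Bigl(\frac54+\eps\Bigr)f(S_k).\qedhere
\]
\end{proof}

\section{Discussion}

We have determined the deterministic competitive ratio of incremental--decremental maximization for gross substitute functions. Three questions remain.

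The first is whether the ratio $5/4$ can be attained in polynomial time without the $\eps$. For integer-valued functions, \eqref{eq:final} with $\eps=1/U$ shows that it can be attained in pseudo-polynomial time.

The second concerns randomized orders. In the instance of Proposition~\ref{prop:lower}, every order has $f(S_1)+f(S_2)\le9$, while $\OPT_1+\OPT_2=10$. Together with Theorem~\ref{thm:main}, this places the randomized competitive ratio in $[10/9,5/4]$. We do not know its value.

The third is what replaces the coefficient $3$ in Theorem~\ref{thm:nested} for sums of three or more gross substitute functions. Lemma~\ref{lem:monotone} treats each summand separately and carries over. Lemma~\ref{lem:dichotomy} relies on Lemma~\ref{lem:facts}(c), which is specific to two summands.

\end{document}
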